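# Asymptotically Tight Bounds for Granularity-Change Caching with Enough Extra Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In Granularity-Change (GC) Caching, items are grouped into blocks of size at most $B$, and a miss may load any part of the requested block. Beckmann, Gibbons, and McGuffey bounded the deterministic competitive ratio of a cache of size $k$, against an offline cache of size $h$, to within a factor of about three.

We close this gap when $k\ge 28h+B$ and $k/B\to\infty$. The optimal deterministic ratio is then $(1+o(1))R(Bh/k)$, where
$$R(\beta)=\min_{j\in\mathbb N,\ j>\beta}\frac{j(j+1)}{2(j-\beta)}.$$
This requires a lower bound up to twice the previous one and a new policy. For smaller $k$ a gap remains, but for fixed $k/h>1$, large blocks, and much larger caches, we reduce it to less than $2.07$.

We also show that the optimal randomized ratio is $(1+o(1))B\left(\frac kh\ln\frac k{k-h}-1\right)$, provided that $k\ge(1+\delta)h$ for a fixed $\delta>0$, $Bh/k\to\infty$, and $h/(B\ln k)\to\infty$.

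## 1 Introduction

A cache often stores data in smaller units than the memory beneath it. A miss then exposes a whole block, and the cache must decide how much of the block to keep and for how long. Beckmann, Gibbons, and McGuffey [1] formalized this decision as the *GC Caching Problem*. This paper improves their upper and lower competitive bounds and, given enough extra space, makes the two meet.

***Why is the decision difficult?*** Keeping a whole block protects against requests to neighboring items, but takes up to $B$ slots. An offline cache gets the same protection by keeping only the items that will be used. We show that it has a second advantage: it can stagger its loads across blocks and reuse each slot as soon as its item has been requested.

***What was known?*** Without blocks, the optimal deterministic ratio is $k/(k-h+1)$ [8], and Young [9] studied the randomized counterpart. Let $z=k/h$ and consider caches much larger than a block. The lower bound of [1] is then $1+B/(z-1)$. The policy of [1], Item-Block Layered Partitioning (IBLP), has the upper bound
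$$\frac z{z-1}\left(1+\frac{2B}{z-1}\right)\tag{1}$$
for $z$ above roughly $3$, and $Bz/(z-1)$ below that.

Coester, Levin, Naor, and Talmon [3] study the problem as block-aware caching with fetching costs. They extend the $\Omega(B)$ lower bound for $k=O(h)$ to randomized policies. Their rounding loses constant factors in both space and cost, so it does not identify the optimal ratio.

***Contributions.*** Table 1 illustrates our results.

*(i)* We prove a deterministic lower bound of $(1-o(1))R(Bh/k)$ as $k/B\to\infty$ (Theorem 1).

*(ii)* We give a policy with fixed timers for every $k>h+B$ (Theorem 2). For large blocks and much larger caches, it improves the IBLP bound whenever $z>1+\sqrt2$.

*(iii)* We give a policy with adaptive timers that is $R(Bh/(k-B))$-competitive for $k\ge28h+B$ (Theorem 3). This matches (i) as $k/B\to\infty$.

*(iv)* We determine the randomized ratio up to a factor $1+o(1)$ when $k/h$ is bounded away from $1$, $Bh/k\to\infty$, and $h/(B\ln k)\to\infty$ (Theorems 4 and 5).

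| $k$ | Lower bound [1] | IBLP [1] | Our lower bound | Our upper bound | Randomized optimum |
|---|---|---|---|---|---|
| $3h$ | $0.5B$ | $1.5B$ | $0.667B$ | $1.125B$ | $0.216B$ |
| $30h$ | $0.034B$ | $0.071B$ | $B/15$ | $B/15$ | $0.017B$ |
| $\sqrt B\,h$ | $\sqrt B$ | $2\sqrt B$ | $2\sqrt B$ | $2\sqrt B$ | $\sqrt B/2$ |
| $Bh$ | $2$ | $3$ | $3$ | $3$ | not determined |
| $4Bh/3$ | $1.75$ | $2.5$ | $2.4$ | $2.4$ | not determined |

*Table 1: Leading terms as $B\to\infty$ and $h/(B\ln k)\to\infty$. All columns but the last concern deterministic policies.*

## 2 The Model

**Definition 1** ([1]). Unit-size items are partitioned into blocks of at most $B$ items. A cache starts empty and serves a trace of requests. A request to an absent item is a *miss* and costs one. On a miss, the cache loads that item together with any others it chooses from the same block. Evictions are free.

***Assumptions.*** The online cache has size $k$, and $\mathrm{OPT}$ is the least cost of an offline cache of size $h\le k$. A policy is $c$-competitive if its expected cost on every fixed trace is at most $c\cdot\mathrm{OPT}$ plus a constant depending only on $k,h,B$. The number of blocks is unlimited. Like the tuned version of IBLP, our policies may depend on $h$. We write $\mathrm{DET}$ and $\mathrm{RAND}$ for the optimal deterministic and randomized ratios, and $x^+$ for $\max(x,0)$.

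***Baseline policy.*** By LRU we mean the least-recently-used policy that loads only the requested item. It misses at most $k\cdot\mathrm{OPT}$ times. To see this, split the trace greedily into phases with at most $k$ distinct items. LRU misses at most $k$ times per phase. The offline cache misses on the first request, and again somewhere from the second request of each phase through the first request of the next.

***Schedules.*** It is convenient to allow loads at any request. A *schedule* is a sequence of sets $V_0=\emptyset,V_1,V_2,\dots$ that fit in the cache, with $V_t$ containing the $t$-th requested item. Its cost is the number of pairs $(t,b)$ such that $V_t\setminus V_{t-1}$ meets block $b$.

**Lemma 1.** *Every schedule can be converted into a policy of no greater cost. The policy is online if the schedule is.*

*Proof.* On a miss in block $b$ at request $t$, load $V_t\cap b$ and evict items outside $V_t$ as needed. Suppose item $p\in b$ is missed at $t$, and let $s$ be the previous miss in $b$, or $0$ if there is none. If $p$ belonged to all of $V_s,\dots,V_t$, it would still be cached. So the schedule pays for $b$ in $(s,t]$, and these intervals are disjoint. ∎

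***The function $R$.*** In the minimum defining $R(\beta)$, the term for $j+1$ minus the term for $j$ has the sign of $j-2\beta$. For $\beta>0$, the minimum is therefore attained at $j=\lceil2\beta\rceil$. Substitution gives
$$2\beta<R(\beta)\le1+2\beta,$$
with equality on the right when $2\beta$ is an integer. The function $R$ is continuous and increasing. Since $\beta(j-\beta)$ increases for $\beta\le j/2$, the quotient $R(\beta)/\beta$ decreases. Hence
$$R(\lambda\beta)\ge\lambda R(\beta)\qquad(0<\lambda\le1).\tag{2}$$

## 3 Competitive Lower Bound

Our trace uses about $k/B$ blocks and always requests an item that the online cache lacks. Suppose the offline cache serves each block's requests in groups of $j$, with one load per group. It then holds about $(j-1)/2$ items per block on average. If the groups are staggered, it can afford $j\approx1+2Bh/k$.

The space limit must hold at every moment, however. We enforce it by averaging over a family of offline strategies whose states are permuted by each request. This kind of averaging goes back to Manasse, McGeoch, and Sleator [7].

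**Theorem 1.** *Let $n=\lfloor k/B\rfloor+1$. For every $0<\varepsilon<1$,*
$$\mathrm{DET}\ge\left(1-\frac{2/n+1/h}{\varepsilon^2}\right)R\!\left(\frac{(1-\varepsilon)h}{n}\right).$$
*Moreover, $\mathrm{DET}\ge(1-o(1))R(Bh/k)$ as $k/B\to\infty$, uniformly in $h$.*

*Proof.* Fix a deterministic policy and build a trace in two steps.

1. Choose $n$ blocks of size $B$. Together they contain more than $k$ items.
2. Request one of these items that is absent from the online cache. Do this $N$ times.

The policy misses $N$ times. From now on the trace is fixed.

Let $\beta=(1-\varepsilon)h/n$ and $j=\lceil2\beta\rceil$. Independently for each block $b$, draw $J_b\in\{j,j+1\}$ with mean $1+2\beta$. Then draw a counter $r_b$ uniformly from $\{0,\dots,J_b-1\}$. We have $\mathbb E r_b=\beta$, $\operatorname{Var}r_b\le j\beta$, and
$$\Pr[r_b=0]=\mathbb E\frac1{J_b}=\frac{2j+1-\mathbb EJ_b}{j(j+1)}=\frac1{R(\beta)}.$$
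Let $\mathcal E$ be the event $\sum_br_b\le h-1$. Chebyshev's inequality gives
$$1-\Pr[\mathcal E]\le\frac{nj\beta}{\varepsilon^2h^2}\le\frac{2/n+1/h}{\varepsilon^2}.$$

The offline schedule draws $(J,r)$ conditioned on $\mathcal E$. On a request to block $b$, it updates $r_b$ as follows.

- If $r_b>0$, decrease $r_b$ by one.
- If $r_b=0$, set $r_b=\min\bigl(J_b-1,\ h-1-\sum_{b'\ne b}r_{b'}\bigr)$.

It then holds the requested item and, for every block $b'$, the items of the next $r_{b'}$ requests to $b'$. This takes at most $h$ slots. Apart from at most $n$ initial loads, it pays one in the second case and nothing in the first.

Fix $J$ and all counters other than $r_b$. Then $r_b$ is uniform on its feasible values, and the update permutes these values cyclically. The conditioned distribution is thus preserved by every request. It follows that
$$\mathrm{OPT}\le n+N\Pr[r_b=0\mid\mathcal E]\le n+\frac N{R(\beta)\Pr[\mathcal E]}.$$
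Letting $N\to\infty$ proves the first claim.

For the second claim, if $h\ge\sqrt n$, take $\varepsilon=n^{-1/8}$ and apply (2). If $h<\sqrt n$, then $R(Bh/k)=1+o(1)$, and the same trace shows $\mathrm{DET}\ge1$. ∎

***The bound in context.*** When $1\ll k/h\ll B$, Theorem 1 gives about $2Bh/k$, twice the bound of [1]. In that range IBLP already has the correct leading term. The next section removes the loss that remains when $k/h$ is a sufficiently large constant or is comparable to $B$.

## 4 Competitive Upper Bound

Throughout this section, $k>h+B$ and
$$\rho=\frac{k-B}h,\qquad\beta=\frac B\rho.$$

### 4.1 Policy Description

Our policies use a clock that runs only when space is needed, much as rent is collected in Young's Landlord algorithm [10]. A *timer policy* does nothing on a hit. On a miss it takes two steps.

1. Run the clock, evicting items as they expire, until at most $k-B$ items remain.
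2. Load the entire requested block.

Every item will expire after finite clock time, so step 1 ends. Whenever the clock runs, more than $\rho h$ items are cached.

Fix a block, and number its misses $1,\dots,m$. Let $t_e$ be the clock time of step 2 for miss $e$. After this miss, the whole block is kept for a time $g_e>0$. A *pause* of length
$$w_e=t_{e+1}-t_e-g_e\ge0$$
follows, during which only certain recently missed items are kept. A timer policy is specified by the times $g_e$ and the rule for keeping those items.

### 4.2 The Upper Bound

***Our analysis technique.*** We give each miss a price and show that the offline cache pays all the prices through its loads and its use of space. A block's *item-time* in a cache is the integral, over clock time, of the number of its items in that cache. Accounting for space over time also underlies the analysis in [1]. Condition (P1) below is the dual constraint in the facility-location formulation of lot sizing [6].

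**Lemma 2.** *Let $\mu,C>0$. Suppose that on every trace, the misses of a timer policy in each block admit prices $y_1,\dots,y_m$ such that:*

- **(P1)** $\sum_{e\ge a}\bigl(y_e-(t_e-t_a)\bigr)^+\le C$ *for every $a$.*
- **(P2)** $y_e\le t_e-t_{e'}$ *whenever $e'<e$ are misses on the same item.*
- **(P3)** $\mu m+S/\rho\le\sum_ey_e$, *where $S$ is the block's online item-time.*

*Then the policy misses at most $(C/\mu)\,\mathrm{OPT}$ times.*

*Proof.* Let the offline cache serve each request at the same clock time as the online cache. Group the online misses of a block by the latest offline miss in that block at or before their request.

Consider a group with first member $a$, and an item missed at $e_1<\dots<e_r$ within the group. The offline cache holds this item throughout $[t_a,t_{e_r}]$, because it has no later opportunity to load it. By (P2),
$$\sum_i y_{e_i}\le\bigl(y_{e_1}-(t_{e_1}-t_a)\bigr)^++(t_{e_r}-t_a).$$
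Sum over items and apply (P1). The group's prices total at most $C$ plus the block's offline item-time during the group. The time spans of a block's groups have disjoint interiors.

Let $T$ be the final clock time and $N$ the total number of online misses. Total offline item-time is at most $hT$, and total online item-time is at least $\rho hT$. Summing (P3) over blocks gives $\mu N+hT\le C\cdot\mathrm{OPT}+hT$. ∎

***Fixed timers.*** The simplest rule keeps the block for one fixed time and the missed item for a longer one. These timers play the roles of the two layers of IBLP. Our analysis gains by counting an item only once when both timers cover it.

**Theorem 2.** *If $k>h+B$, then*
$$\mathrm{DET}\le\frac\rho{\rho-1}\,R\!\left(\frac{B\rho}{\rho^2-1}\right).$$

*Proof.* Let $\beta'=B\rho/(\rho^2-1)$, $j=\lceil2\beta'\rceil$, $s=1+1/\rho$, and $D=js$. Set $g_e=1$, and keep the item of miss $e$ until time $t_e+D+1$. Let $c_e$ count the misses $e'<e$ with $t_e-t_{e'}\le D$. Define
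$$y_e=D-\frac{c_e}\rho,\qquad \mu=D\left(1-\frac1\rho\right)-\beta=(1-\rho^{-2})(j-\beta')>0.$$

Condition (P2) holds because $y_e\le D$.

In (P1), terms with $t_e-t_a>D$ vanish. For any other term, both $c_e$ and $t_e-t_a$ are at least $e-a$, so the term is at most $s(j-(e-a))^+$. We may take $C=sj(j+1)/2$.

For (P3), the unit intervals $[t_e,t_e+1)$ are disjoint. Each lies within the item timers of $c_e+1$ misses, counting $e$ itself. Subtracting these overlaps gives
$$S\le Bm+\sum_e(D-c_e),$$
which implies (P3). Lemma 2 gives the ratio $C/\mu=\frac\rho{\rho-1}R(\beta')$. ∎

***Adaptive timers.*** The difference between Theorem 2 and $R(\beta)$ comes from keeping items during pauses. To pay for them, we adjust the first few block timers after a long pause. This permits higher prices, and the surplus covers the next pause. A short pause is treated as a fraction of a long one.

Set $j=\lceil2\beta\rceil$ and $\mu=j-\beta\ge j/2$. A *profile* consists of positive sequences $(G_i)_{i\ge1}$ and $(Y_i)_{i\ge1}$, a real $D>0$, and an integer $\kappa\ge0$, subject to three conditions.

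- **(Q1)** $\sum_{i\ge a}\bigl(Y_i-\sum_{l=a}^{i-1}G_l\bigr)^+\le j(j+1)/2$ for every $a\ge1$.
- **(Q2)** $Y_i\le D$ for all $i$, and $Y_i\le G_{i-\kappa-1}+\dots+G_{i-1}$ for $i\ge\kappa+2$.
- **(Q3)** $\sum_{i\le\ell}(Y_i-\mu-\beta G_i)\ge D\min(\ell,\kappa)/\rho$ for every $\ell\ge1$.

Here $G_i$ and $Y_i$ are the timer and price of the $i$-th miss after a long pause.

A profile defines a policy as follows. With $w_e=\infty$ for $e\le0$ and $P_{e,0}=0$, set
$$P_{e,i}=\min\left(1,\frac{w_{e-i}+\dots+w_{e-1}}D\right),\qquad g_e=\sum_{i\ge1}G_i\,(P_{e,i}-P_{e,i-1}).$$
Keep the item of miss $e$ during pauses $e,\dots,e+\kappa-1$, but only until those pauses have lasted $D$ in total. This policy is deterministic and online.

**Lemma 3.** *The policy defined by a profile misses at most $R(\beta)\cdot\mathrm{OPT}$ times.*

*Proof.* We use randomness only in the analysis. Fix a block, set $w_m=\infty$, and lay pauses $1,\dots,m$ end to end as half-open intervals. Draw $u$ uniformly from $[0,D)$. Call a pause a *cut* if it contains a point of $u+D\mathbb Z$. Consecutive pauses of total length $W$ include a cut with probability $\min(1,W/D)$, and always do if $W\ge D$.

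The cuts divide the misses into *sessions*. Let $I_e$ be the position of miss $e$ in its session. Then $\Pr[I_e\le i]=P_{e,i}$, so $g_e=\mathbb E\,G_{I_e}$. Define prices and virtual times by
$$y_e=\mathbb E\,Y_{I_e},\qquad \tau_1=0,\qquad\tau_{e+1}=\tau_e+G_{I_e}+D\cdot\mathbf 1[\text{pause }e\text{ is a cut}].$$
The expected increment of $\tau$ is $g_e+\min(D,w_e)$. Hence
$$\mathbb E(\tau_e-\tau_a)\le t_e-t_a\qquad(a\le e).\tag{3}$$

*Condition (P1).* By (3) and convexity,
$$\sum_{e\ge a}\bigl(y_e-(t_e-t_a)\bigr)^+\le\mathbb E\sum_{e\ge a}\bigl(Y_{I_e}-(\tau_e-\tau_a)\bigr)^+.$$
Terms outside the session of $a$ vanish because $Y_i\le D$. By (Q1), the others total at most $C=j(j+1)/2$.

*Condition (P2).* Let $e'<e$ be misses on the same item. The item must have expired, so either $e-e'\ge\kappa+1$ or $w_{e'}+\dots+w_{e-1}\ge D$.

If the two misses are in different sessions, then $\tau_e-\tau_{e'}\ge D\ge Y_{I_e}$. If they are in the same session, the second alternative is impossible. Thus $e-e'\ge\kappa+1$, and (Q2) again gives $\tau_e-\tau_{e'}\ge Y_{I_e}$. Take expectations and apply (3).

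*Condition (P3).* The pause time for which miss $e$ keeps its item is at most $\min(D,w_e+\dots+w_{e+\kappa-1})$, where the sum stops at index $m$. This equals $D$ times the probability that $e$ is among the last $\kappa$ misses of its session. Writing $\ell$ for a session's length,
$$\mu m+\frac S\rho\le\mathbb E\sum_{\text{sessions}}\left(\sum_{i\le\ell}(\mu+\beta G_i)+\frac{D\min(\ell,\kappa)}\rho\right)\le\sum_ey_e$$
by (Q3).

Lemma 2 now applies with $C/\mu=R(\beta)$. ∎

**Theorem 3.** *If $k\ge28h+B$, then a deterministic policy misses at most*
$$R\!\left(\frac{Bh}{k-B}\right)\cdot\mathrm{OPT}$$
*times on every trace.*

*Proof.* We have $\rho\ge28$. By Lemma 3, it suffices to give a profile for each $j$.

*Case $j=1$.* Take $G_i=Y_i=D=1$ and $\kappa=0$. All three conditions hold with equality.

*Case $j=2$.* Take $D=3$, $\kappa=2$, and
$$G=(\tfrac43,\tfrac23,1,1,\dots),\qquad Y=(3,\tfrac43,2,2,\dots).$$
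The sums in (Q1) for $a=1$, $a=2$, and $a\ge3$ are $3$, $\frac43+\frac43+\frac13$, and $2+1$. Any three consecutive $G_i$ total at least $8/3$, which gives (Q2). The left side of (Q3) is $1-\beta/3\ge2/3$ for $\ell=1$ and equals $1/3$ afterwards. The right side is at most $6/28$.

*Case $j\ge3$.* Let $q=\lfloor(j+2)/4\rfloor$, so that $1\le q\le j/2$. Take $D=2j-q$, $\kappa=j-1$, and
$$(G_i,Y_i)=\begin{cases}(2,\ 2j-q)&i\le q,\\(1,\ j)&i>q.\end{cases}$$
Condition (Q2) is immediate, as is (Q1) for $a>q$. For $a\le q$, put $r=q-a+1$. The sum in (Q1) is
$$\sum_{l=0}^{r-1}(2j-q-2l)+\frac{(j-2r)(j-2r+1)}2=\frac{j(j+1)}2+r(r-q)\le\frac{j(j+1)}2.$$

The left side of (Q3) is $\min(\ell,q)(\mu-q)$. Since $q\le\kappa$, we have $\min(\ell,q)/q\ge\min(\ell,\kappa)/\kappa$. It therefore suffices to show
$$28q(j/2-q)\ge(j-1)(2j-q).$$
For $j=3$ and $j=4$, this reads $14\ge10$ and $28\ge21$. For $j\ge5$, use $(j-1)/4\le q\le(j+2)/4$. The left side is at least $(7j^2-28)/4$. The right side is at most $(7j^2-6j-1)/4$, which is smaller. ∎

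For $j\ge3$, the timer rule is simply $g_e=1+P_{e,q}$. The block timer grows from one unit to two with the length of the recent pauses.

### 4.3 Applying the Bound

***Large augmentation.*** Theorems 1 and 3, together with (2), determine the deterministic ratio.

**Corollary 1.** *If $k\ge28h+B$ and $k/B\to\infty$, then $\mathrm{DET}=(1+o(1))R(Bh/k)$.*

***Small augmentation.*** Fix $z=k/h>1$ and $B$, and let the caches grow. The bound of Theorem 2 tends to at most
$$\frac z{z-1}\left(1+\frac{2B}{z-1/z}\right),$$
which is strictly below (1). Now let $B$ grow as well. Combined with the bounds of [1], our results place the leading coefficient of $B$ between
$$\max\left(\frac1{z-1},\frac2z\right)\quad\text{and}\quad\frac z{z-1}\min\left(1,\frac{2z}{z^2-1}\right).$$

The quotient of these bounds is $z$ for $z\le2$. It then increases as $z^2/(2z-2)$ until $z=1+\sqrt2$, where it is less than $2.07$. After that it decreases as $z^3/((z-1)(z^2-1))$. At $z=8$, for example, the gap falls from about $2.29$ to $1.16$.

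## 5 Analysis of Randomized Algorithms

A randomized policy can conceal which items it has dropped. For $z>1$, define
$$\gamma(z)=z\ln\frac z{z-1}-1=\sum_{i\ge1}\frac1{(i+1)z^i}.$$
Under the conditions of Corollary 2 below, the optimal ratio is asymptotic to $B\gamma(k/h)$.

### 5.1 Lower Bound

We release blocks at a steady rate and request their items at random. The offline cache can discard an item at its last request. The online cache learns only later that this request was the last.

**Theorem 4.** *If $2B\le\Delta<h$, then*
$$\mathrm{RAND}\ge\frac{B\,\gamma\bigl(k/(h-\Delta)\bigr)}{1+4Bh^2/\Delta^3}.$$

*Proof.* Set
$$z=\frac k{h-\Delta},\qquad a=\ln\frac z{z-1},\qquad\nu=\frac1{z-1}-a>0,\qquad\theta=\frac{B\nu}{h-\Delta}.$$
Generate a random trace in continuous time.

1. Release $M$ new blocks of size $B$, at times $0,\theta,\dots,(M-1)\theta$. Their items become *active*.
2. Request each active item according to an independent Poisson process of rate one.
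3. Retire an item permanently once it has been active for time $a$ without a request.

Each wait ends in a request with probability $1/z$. So an item's expected number of requests is $1/(z-1)$, and so is its expected active time. Call an item *needed* from its release through its last request, if it has one. It is needed for its active time minus $a$, which has mean $\nu$.

Given the past, an online cache misses at a rate of at least the number of active items minus $k$. Integrating over $[0,M\theta]$, its expected cost is at least
$$\frac{MB}{z-1}-kM\theta-o(M)=MB\gamma(z)-o(M).$$

When a block is released, let $X$ count the needed items of earlier blocks. If $X<h-B$, the offline schedule loads the new block's needed items and keeps each through its last request. Otherwise it serves every request to the new block separately, in one spare slot. At most $h-1$ items are ever kept, so the spare slot is available.

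The variable $X$ is a sum of independent indicators, and
$$\mathbb EX\le B\sum_{i\ge1}\Pr[\text{needed time}>i\theta]\le B\nu/\theta=h-\Delta.$$
By Chebyshev's inequality, $\Pr[X\ge h-B]\le h/(\Delta-B)^2\le4h/\Delta^2$. The number of requests to the new block is independent of $X$ and has mean $B/(z-1)\le Bh/\Delta$. Hence $\mathbb E\,\mathrm{OPT}\le M(1+4Bh^2/\Delta^3)$. Average the competitive guarantee over the random trace and let $M\to\infty$. ∎

### 5.2 A Randomized Policy

Fix $0<\varepsilon\le1/10$ such that $\varepsilon k\ge4B$ and $z=(1-6\varepsilon)k/h>1$. The clock now advances in discrete *ticks*. An item of age $a$ will be held with probability
$$x_a=\bigl(z-(z-1)(1+1/B)^a\bigr)^+,\qquad x_\infty=0.$$
This exponential form is adapted from randomized ski rental [5]. It satisfies
$$1-x_a+\frac1B\sum_{i<a}x_i\le\frac{za}B,\qquad\sum_{a\ge0}x_a\le1+(B+1)\gamma(z).\tag{4}$$

Summing a geometric series shows that the first relation is an equality while $x_a>0$. Truncation only lowers the left side at the first $a$ with $x_a=0$, and the left side is constant afterwards. For the second relation, use $\ln(1+1/B)\ge1/(B+1)$ and compare the sum with $\int_0^\infty(z-(z-1)\exp(s))^+ds=\gamma(z)$.

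Ideally, all ages in a block would be reset when the offline cache loads it. We track these unknown moments using multiplicative weights with restarts, in the manner of Herbster and Warmuth [4]. We pay for changes of expert as in Blum and Burch [2].

***Experts.*** Each block has its own *experts*, each of which assigns an age to every item of the block. Initially there is one expert, with all ages $\infty$. A *step* of the block is either a request to it or a tick.

- A request to $p$ gives each expert the loss $1-x_{\mathrm{age}(p)}$, and then sets the age of $p$ to zero.
- A tick gives each expert the loss $\frac1B\sum_px_{\mathrm{age}(p)}$, and then increases all ages by one.

All losses lie in $[0,1]$. The block maintains a distribution $\pi$ on its experts. In a step with losses $\ell_f$, the block incurs loss $L=\sum_f\pi(f)\ell_f$ and updates
$$\pi(f)\leftarrow\pi(f)\frac{1-\varepsilon\ell_f}{1-\varepsilon L}.$$
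If its loss since the last restart (or the beginning) is now at least one, the block *restarts*. It multiplies $\pi$ by $1-\varepsilon^2$ and gives weight $\varepsilon^2$ to a new expert with all ages zero.

***The virtual cache.*** Each block follows a random expert with distribution $\pi$. At each update, it changes expert with probability equal to the total variation distance between the old and new distributions. It also draws, once and independently, a uniform $U\in[0,1)$. An item belongs to the *virtual cache* if $U<x_{\mathrm{age}}$ under the expert being followed. Different blocks use independent randomness.

After each request, the clock ticks until the *expected* size of the virtual cache is at most $(1-\varepsilon)k$. Thus the ticks, losses, and distributions are determined by the trace, and the contents of different blocks are independent.

***The real cache.*** Let $V_t$ be the virtual cache after request $t$ has been processed and before the ensuing ticks. It contains the requested item. Our schedule uses $V_t$ if $|V_t|\le k$. Otherwise it uses the contents of a simulated LRU cache of size $k$. Lemma 1 turns this schedule into a policy.

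### 5.3 Upper Bound

**Theorem 5.** *Let $0<\varepsilon\le1/10$, $\varepsilon k\ge4B$, and $z=(1-6\varepsilon)k/h>1$. Put*
$$K=(B+1)\gamma(z)+3+\frac2\varepsilon\ln\frac1\varepsilon,\qquad\xi=\exp\left(-\frac{\varepsilon^2k}{8B}\right).$$
*Then*
$$\mathrm{RAND}\le(1+2k\xi)\frac{1+2\varepsilon}{1-3\varepsilon}K+k\xi.$$

*Proof.* We first bound the losses, then the loads of the virtual cache, and finally the cost of overflows.

*Comparison with one expert.* Consider a run of steps of one block, beginning just after a restart creates expert $f$. Let $\Lambda'$ be the block's loss in the run and $\Lambda_f$ the expert's loss. The run contains at most $\Lambda'$ further restarts. The weight of $f$ starts at $\varepsilon^2$ and ends at most one, so taking logarithms gives
$$0\ge2\ln\varepsilon-\frac\varepsilon{1-\varepsilon}\Lambda_f+\varepsilon\Lambda'-2\varepsilon^2\Lambda'.$$
Therefore
$$(1-3\varepsilon)\Lambda'\le\Lambda_f+\frac2\varepsilon\ln\frac1\varepsilon.\tag{5}$$

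*Comparison with the offline cache.* Divide a block's steps into segments, each beginning with an offline miss in that block. There is no loss before the first segment. Within a segment, the loss through the first restart is less than two. The same bound covers the whole segment if it has no restart.

Suppose the first restart creates expert $f$. For each item $p$, split the rest of the segment after each request to $p$. By (4), a piece with $a$ ticks that ends in a request contributes at most $za/B$ to $\Lambda_f$ on account of $p$. The offline cache holds $p$ during all these ticks, since it does not load the block again within the segment. The final pieces of all items together contribute at most $\sum_ax_a$.

By (4) and (5), $1-3\varepsilon$ times the segment's loss is at most $K+zH/B$. Here $H$ is the block's offline item-time in the segment, measured in ticks.

Let $\Lambda$ be the total loss of all blocks, let $\Lambda_0$ be the part incurred at ticks, and let $T$ be the number of ticks. The clock rule gives $\Lambda_0\ge(1-\varepsilon)kT/B$. Summing over segments,
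$$(1-3\varepsilon)\Lambda\le K\cdot\mathrm{OPT}+\frac{zhT}B\le K\cdot\mathrm{OPT}+\frac{1-6\varepsilon}{1-\varepsilon}\Lambda_0.$$
Since $(1+2\varepsilon)(1-6\varepsilon)\le(1-3\varepsilon)(1-\varepsilon)$, we obtain
$$(1+2\varepsilon)\Lambda-\Lambda_0\le\frac{1+2\varepsilon}{1-3\varepsilon}K\cdot\mathrm{OPT}.\tag{6}$$
This holds after every step, and the left side is at least $2\varepsilon\Lambda_0$. In particular, only finitely many ticks follow each request.

*Virtual loads.* Let $F$ be the expected number of pairs $(t,b)$ for which $V_t\setminus V_{t-1}$ meets $b$. An item enters the virtual cache only when it is requested while absent, or when its block changes expert. The expected number of events of the first kind is $\Lambda-\Lambda_0$.

A weight update changes the expert with probability at most $\varepsilon L$, and a restart changes it with probability $\varepsilon^2$. There are at most $\Lambda$ restarts. Thus $F\le(1+2\varepsilon)\Lambda-\Lambda_0$, which (6) bounds.

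*Overflows.* For any block $b$, the size $|V_t\setminus b|$ is a sum of independent variables in $[0,B]$. Its mean is at most $(1-\varepsilon)k+B$, and its variance is at most $B$ times its mean. Bernstein's inequality with deviation $\varepsilon k/2$ gives
$$\Pr\bigl[|V_t\setminus b|>k-B\bigr]\le\exp\left(-\frac{(\varepsilon k/2)^2}{2Bk}\right)=\xi.$$
In particular, $\Pr[|V_t|>k]\le\xi$.

If the schedule switches to LRU at request $t$, then some block $b$ gains a virtual item at $t$ while $|V_t\setminus b|>k-B$. For each $b$, these two events are independent. So the expected number of switches to LRU is at most $\xi F$. Each costs at most $2k$, including the switch back.

Between such switches, the schedule pays only for misses of LRU. Each of those misses falls in an overflow with probability at most $\xi$, and there are at most $k\cdot\mathrm{OPT}$ of them. The total expected cost is therefore at most $(1+2k\xi)F+k\xi\cdot\mathrm{OPT}$. ∎

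### 5.4 Analysis

**Corollary 2.** *Fix $\delta>0$. If $k\ge(1+\delta)h$, $Bh/k\to\infty$, and $h/(B\ln k)\to\infty$, then*
$$\mathrm{RAND}=(1+o(1))\,B\left(\frac kh\ln\frac k{k-h}-1\right).$$

*Proof.* By the series for $\gamma$, multiplying an argument $z\ge1+\delta$ by $1+o(1)$ changes $\gamma(z)$ by a factor $1+o(1)$. The lower bound follows from Theorem 4 with $\Delta=h(B/h)^{1/4}$.

For the upper bound, apply Theorem 5 with
$$\varepsilon=\max\left\{\left(\frac k{Bh}\right)^{1/2},\left(\frac{B\ln k}k\right)^{1/4}\right\}.$$
Its hypotheses eventually hold, and $\varepsilon\to0$, $k\xi\to0$, and $B\to\infty$. Also $3+\frac2\varepsilon\ln\frac1\varepsilon=o(Bh/k)$, while $B\gamma(k/h)\ge Bh/(2k)$. Hence $K=(1+o(1))B\gamma(k/h)$. ∎

Since $\gamma(z)<1/(2(z-1))$, this ratio is asymptotically at most half the deterministic lower bound of [1]. If in addition $k/h\to\infty$, Corollaries 1 and 2 give $\mathrm{DET}\sim2Bh/k$ and $\mathrm{RAND}\sim Bh/(2k)$. In that limit, randomization saves exactly a factor of four.

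## 6 Conclusion

For caches much larger than a block and $k\ge28h+B$, the deterministic competitive ratio of GC Caching is asymptotic to $R(Bh/k)$. Staggered offline loads give the lower bound, and timers that respond to pauses attain it. Under the conditions of Corollary 2, the randomized ratio is asymptotic to $B\gamma(k/h)$.

We have not determined the deterministic ratio for $1<k/h<28$, and we do not claim that $28$ is the best threshold. For large blocks, our deterministic upper bound improves on [1] only when $k/h>1+\sqrt2$. Our results also leave open the exact randomized ratio when $k/h\to1$ or when $k$ is comparable to $Bh$.
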